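# From Wyner's to Exact Common Information: Measuring Exactness by the Exponent of the Conditional Maximal Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Li, and Chen relaxed the conditional independence in exact common information to a bound on the conditional maximal correlation. We let this bound vanish with the blocklength $n$ at exponential rate $s$, and study the least entropy rate needed for exact synthesis. For bivariate Gaussian sources with correlation $\rho\in(0,1)$, we determine this rate for every $s\in[0,\infty]$. It is $\frac12\log\frac{1+\rho}{1-\rho}+\frac{\rho}{1+\rho}r(s)$, where $r$ increases continuously from $0$ to $1$ and is given explicitly by complete elliptic integrals. The endpoints are Wyner's and the exact common information. For dependent finite sources with full support, we show that the excess over Wyner's rate is $(2+o(1))\sqrt{V_*s/\log(1/s)}$ as $s\downarrow0$, with a single-letter constant $V_*>0$. For both classes, exact synthesis under a vanishing correlation bound is possible at Wyner's rate if and only if the bound vanishes subexponentially.

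## I. Introduction

Common information quantifies what two correlated sources share. Gács and Körner [1] defined it through extraction. Wyner [2] defined it through approximate synthesis and obtained
$$C_W=\inf_{X\to W\to Y}I(XY;W).$$
Kumar, Li, and El Gamal [3] required the synthesis to be exact. Yu, Li, and Chen [4] related these notions by allowing some dependence to remain after the common variable is given. With
$$G_n(\beta):=\inf\{H(U):\rho_m(X^n;Y^n|U)\le\beta\},\tag{1}$$
where $\rho_m$ is the conditional maximal correlation, their *exact information-correlation function* is $K_\beta=\lim_n G_n(\beta)/n$. The exact common information is $K_0$.

Exactness has a price. Yu and Tan [5] proved $K_0>C_W$ for doubly symmetric binary sources, and $K_0\le C_W+\frac{\rho}{1+\rho}$ for Gaussian sources. Yu recently showed that the Gaussian bound is tight [6], and gave a single-letter formula for $K_0$ on finite alphabets [7]. These converses use conditional independence at every pair of sequences, including extremely unlikely pairs. They do not apply when $\beta$ is positive, however small.

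In this paper we ask how the price depends on the dependence that is tolerated. For Gaussian sources we give a complete answer in the regime of vanishing correlation (Theorem 1): if $\beta_n\to0$ and $\frac1n\log\frac1{\beta_n}\to s$, then
$$\frac1nG_n(\beta_n)\to C_W+\frac{\rho}{1+\rho}\,r(s),$$
with $r$ given by (6) below. The Gaussian common information formula of [6] is the endpoint $s=\infty$. For dependent finite sources with full support, we find the sharp leading term of the price as $s\downarrow0$ (Theorem 2).

The achievability proofs delete the expensive pairs from each component of Wyner's mixture. They then reweight the remaining pairs, so that the deletion is almost invisible in operator norm. The converses test each component against couplings of small factorization norm. Both steps are controlled by one potential in the complex plane.

Several ingredients come from earlier work. Truncation, mixture splitting, and testing against couplings appear in [5], dyadic decomposition in [8], and a transport inequality in the Gaussian converse of [6]. Factorization norms are a standard lower-bound tool in communication complexity [9]. Bounding $L^1$ mass by harmonic majorization follows the analysis of the Cohn–Elkies program in [10], and our positivity argument follows the idea of Bergweiler and Eremenko [11].

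The closest analytic work is Salmon's determination of the Delsarte rates for binary and spherical codes, through an obstacle problem with an elliptic solution [12]. We expect the inverse of $r$ to be his spherical rate function, and claim no priority for that curve as such. We neither prove nor use this identification. Our contribution is the coding theorems, and we construct the kernels they need directly.

Section II proves three general lemmas. Section III defines $r$ and its potential. Section IV states the main results, and Section V concludes. The longer proofs are in the appendices.

### A. Notation and Preliminaries

Logarithms are natural. The source $P$ is either finite with full support or bivariate Gaussian with correlation $\rho\in(0,1)$. We identify laws with their densities or pmfs. The letter $C$ denotes constants independent of $n$.

In the Gaussian case $C_W=\frac12\log\frac{1+\rho}{1-\rho}$, and we put $\kappa=\frac\rho{1+\rho}$. Scaling does not affect (1), so we take both variances to be $1/(1-\rho)$. Then
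$$-\log P^n(x,y)=n\log2\pi+nC_W+\frac{|x|^2+|y|^2}{2(1+\rho)}-\kappa\,x\cdot y,\qquad \mathbb E|X^n-Y^n|^2=2n.\tag{2}$$
The standard Gaussian law on $\mathbb R^n$ is $\gamma$.

**Property 1.** The following facts are known.

1. [13] Maximal correlation does not increase when the two variables are processed separately with independent randomness. For independent pairs, it equals the largest of the individual maximal correlations.
2. [14] Any law $\mu$ on $\mathbb R^n$ has a coupling with $\gamma$ whose mean squared distance is at most $2D(\mu\|\gamma)$.
3. [15] Any law $\mu$ on $\mathcal X^n$ has a coupling with a given product law $\tilde\mu$ whose mean Hamming distance is at most $\sqrt{nD(\mu\|\tilde\mu)/2}$.
4. [16] Let $n=2N+2$. The inner product $t$ of independent uniform points on $S^{n-1}$ has density $\sigma(t)\propto(1-t^2)^{N-1/2}$. The kernel $e^{ixt}$ has eigenvalues $i^jN!(2/x)^NJ_{N+j}(x)$, $j\ge0$, and $|J_{N+j}|\le1$ on $\mathbb R$. The Gegenbauer polynomials $C_j^{(N)}(t)$ are positive semidefinite kernels. The reproducing kernel of degree $j$ is
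$$\frac{N+j}{N}C_j^{(N)}=\frac1{2^{N-1}N!}\frac{d^N}{dt^N}\mathsf T_{N+j},$$
where $\mathsf T_l$ is the Chebyshev polynomial.

## II. Kernels with Small Maximal Correlation

### A. Definition

**Definition 1.** Given laws $\mu,\nu$ and a kernel $q$, let $\|q\|_{\rm op}$ be the norm of the form $\iint f(x)q(x,y)g(y)\,d\mu\,d\nu$ on $L^2(\mu)\times L^2(\nu)$. If $Q$ has marginals $\mu,\nu$ and density $q$ with respect to $\mu\times\nu$, its maximal correlation is $\rho_m(Q)=\|q-1\|_{\rm op}$.

For discrete $U$, write $p_u=\mathbb P(U=u)$. Let $Q_u$ be the law of $(X^n,Y^n)$ given $U=u$, with marginals $\mu_u,\nu_u$. As in [4], $\rho_m(X^n;Y^n|U)=\sup_{p_u>0}\rho_m(Q_u)$. Note that $G_n(\beta)$ is nonincreasing in $\beta$ and nondecreasing in $n$.

**Definition 2.** The factorization norm $\gamma_2(F)$ is the infimum of $\sup_x\|\mathbf a(x)\|\sup_y\|\mathbf b(y)\|$ over Hilbert space representations $F(x,y)=\langle\mathbf a(x),\mathbf b(y)\rangle$.

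This norm is submultiplicative under pointwise products. It does not increase when the two arguments are averaged separately. In particular, passing a coupling through two separate channels does not increase the factorization norm of its density with respect to the product of its marginals.

### B. Properties

**Lemma 1** (Testing). *Let $H(U)<\infty$ and $\rho_m(X^n;Y^n|U)\le\beta$. For each $u$, let $\pi_u$ be a coupling of $\mu_u,\nu_u$ whose density $F_u$ with respect to $\mu_u\times\nu_u$ has $\gamma_2(F_u)\le\Gamma$. Then*
$$(1+3\beta\Gamma)H(U)\ge\sum_up_u\,\mathbb E_{\pi_u}\log\frac{\mu_u\nu_u}{P^n}-1-Cn\beta\Gamma.\tag{3}$$

*Proof.* Fix $u$ and omit it from the notation. Put $h=\log(1/p)$ and $\Delta=\log(\mu\nu/P^n)$. Since $pQ\le P^n$, we have $q\le e^{h-\Delta}$, and so $(\Delta-h)q\le1$. Hence
$$\mathbb E_\pi\Delta-h\le1+\Big|\iint F(\Delta-h)(q-1)\,d\mu\,d\nu\Big|.$$
Expanding a factorization of $F$ in coordinates and applying the Cauchy–Schwarz inequality gives
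$$\Big|\iint F\,f(x)g(y)\,(q-1)\,d\mu\,d\nu\Big|\le\beta\Gamma\|f\|_{L^2(\mu)}\|g\|_{L^2(\nu)}.\tag{4}$$
We apply (4) to the terms of
$$\Delta-h=\log\frac\mu{P_X^n}+\log\frac\nu{P_Y^n}-h-\log\frac{P^n}{P_X^nP_Y^n}.$$
The first two terms have $L^2$ norm at most $h+1$, since they are at most $h$ and $t\log^2t\le1$ on $[0,1]$. The last is a sum of $O(n)$ products $f(x_i)g(y_i)$, with $f,g$ from a fixed finite set of square-integrable functions. For each product,
$$\sum_up_u\|f\|_{L^2(\mu_u)}\|g\|_{L^2(\nu_u)}\le\|f\|_{L^2(P_X)}\|g\|_{L^2(P_Y)}.$$
Averaging over $u$ proves (3). ∎

**Lemma 2** (Deletion). *Let $(X,Y)\sim\mu\times\nu$. Let $T$ be a bounded real function such that the laws of $T(x,Y)$ and $T(X,y)$ do not depend on $x$ and $y$. Let $\xi$ be independent of $(X,Y)$, with $|\xi|\le\xi_0$, and suppose that $T+\xi$ has a density supported in a compact interval $\mathcal I$.*

*Let $0<\beta\le1$ and $0<\epsilon\le1/16$. Assume that $\int_{t>t_0}|\omega|\le\epsilon$ for every real $\omega\in L^1(\mathcal I)$ satisfying*
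$$\|\omega\|_1\le1,\qquad\Big|\int e^{\zeta t}\omega(t)\,dt\Big|\le\beta^{-1}\,|\mathbb Ee^{\zeta\xi}|\,\|e^{\zeta T}\|_{\rm op}\quad(\zeta\in\mathbb C).\tag{5}$$
*Then there is a kernel $0\le q\le1$, of mean at least $1-4\epsilon$, that vanishes where $T>t_0+\xi_0$ and has the following property. Whenever $\mu(A),\nu(B)\ge3/4$, the law proportional to $q1_{A\times B}\,\mu\times\nu$ has maximal correlation at most $\beta$.*

*Proof.* Put $[g](x,y)=\mathbb E\,g(T(x,y)+\xi)$. In real $L^\infty(\mathcal I)$, consider
$$\mathcal B_0=\{g:|g|\le1_{t\le t_0}\},\qquad\mathcal B_1=\{g:\|[g]\|_{\rm op}\le\beta\}.$$
The first set is weak-* compact. The second is weak-* closed, because $T+\xi$ has a density. Their sum is therefore convex, symmetric, and weak-* closed.

Let $\omega$ belong to the polar of this sum, and put $m=\int_{t>t_0}|\omega|$. Then $\int_{t\le t_0}|\omega|\le1$. Testing on real parts of multiples of $e^{\zeta t}$ gives the second condition in (5). Thus $\omega/(1+m)$ satisfies (5), which implies $m\le2\epsilon$.

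By the bipolar theorem, $1_{t>t_0}=2\epsilon(g_0+g_1)$ with $g_i\in\mathcal B_i$. Set
$$q=\frac{1-2\epsilon[g_1]}{1+2\epsilon}=\frac{[1_{t\le t_0}+2\epsilon g_0]}{1+2\epsilon}.$$
The second expression gives the range and support of $q$. The first shows that $q$ is within $\beta/2$ of a constant in operator norm, and has mean at least $1-4\epsilon$. All row and column means equal this mean.

After restriction to $A\times B$, the row and column integrals $m_1(x),m_2(y)$ are at least $1/2$. The maximal correlation is the second singular value of $q/\sqrt{m_1m_2}$ on $L^2(A,\mu)\times L^2(B,\nu)$. This kernel is within $\beta$ of a rank-one kernel. ∎

**Lemma 3** (Exact covering). *Let $R\ge0$. Suppose that, along a sequence of blocklengths, there is a random function $f\ge0$ with*
$$\mathbb Ef\le P^n,\qquad f\le e^{nR}P^n,\qquad\int f\le1,\qquad\mathbb E\int f\ge1-O(n^{-1/2}).$$
*Suppose that each nonzero realization, once normalized, has maximal correlation at most $\beta_n$. In the Gaussian case, assume also that $f$ is supported in $[-n,n]^{2n}$. Then $G_n(\beta_n)\le nR+o(n)$ along the sequence.*

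*Proof.* Consider the Gaussian case. The cells of level $l$ are the cubes of side $4^{-l}$ that tile $[-2^l,2^l)^{2n}$. There are $e^{O(nl)}$ of them. Let $P_l$ equal the infimum of $P^n$ on each cell, and zero elsewhere. Since $\log P^n$ varies by at most $Cn2^{-l}$ on a cell,
$$P_l\uparrow P^n,\qquad\int(P^n-P_l)\le Cn2^{-l}.$$
Put $l_0=\lceil3\log_2n\rceil$, and let a bar denote averaging on the cells of level $l_0$. This operation processes $x$ and $y$ separately, so $\bar f$ satisfies the correlation constraint.

**Codebook Generation:** Draw $M=\lceil n^4e^{nR}\rceil$ independent copies $f_m$. On each cell, the Chernoff bound gives $M^{-1}\sum_m\bar f_m\le(1+1/n)\overline{P^n}$ except with probability $e^{-n^2/3}$. By the union bound and Markov's inequality, for large $n$ some codebook satisfies
$$P_*:=\frac{1-2/n}M\sum_m\bar f_m\le P_{l_0},\qquad\int P_*\ge1-O(n^{-1/2}).$$

**Source Generator:** Use the decomposition
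$$P^n=P_*+(P_{l_0}-P_*)+\sum_{l>l_0}(P_l-P_{l-1}).$$
Each term after the first is a combination of uniform laws on cells, and these are product laws. Let $U$ name the term, together with the codeword or cell. Then
$$H(U)\le\log M+O(1)+O(n^{-1/2})\,nl_0+\sum_{l>l_0}O(n2^{-l})\,nl=nR+o(n).$$

For finite alphabets, take the cells to be points and $P_l=P^n$. ∎

## III. The Function $r(s)$

### A. Definition

Let $\mathbf K,\mathbf E$ be the complete elliptic integrals of the first and second kinds with modulus $k\in(0,1)$. Let $\mathbf K',\mathbf E'$ be those with modulus $\sqrt{1-k^2}$.

**Definition 3.** The function $r:[0,\infty]\to[0,1]$ is given by $r(0)=0$, $r(\infty)=1$, and $r(s_k)=r_k$, where
$$r_k=\frac{\mathbf K-\mathbf E}{k\mathbf K},\qquad s_k=\frac12+\frac12\log\frac{\sqrt k\,\mathbf K}\pi+\frac{\mathbf K}{2\pi}\big[(1+k^2)\mathbf K'-2\mathbf E'\big].\tag{6}$$

### B. Properties

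The usual differentiation formulas and Legendre's relation $\mathbf E\mathbf K'+\mathbf E'\mathbf K-\mathbf K\mathbf K'=\pi/2$ give
$$dr_k=\frac{\mathbf E}{k\mathbf K^2}\,d\mathbf K,\qquad ds_k=\frac{\mathbf E\mathbf K'}{\pi\mathbf K}\,d\mathbf K.$$
Also, $(r_k,s_k)$ tends to $(0,0)$ as $k\to0$, and to $(1,\infty)$ as $k\to1$. Hence $r$ is well defined, continuous, and strictly increasing.

The next two lemmas are proved in Appendices A and B.

**Lemma 4** (Potential). *Let $0<s<\infty$ and $\Phi_\infty=2s-1+\log2$. There are $0<a<b$ and a continuous function $\Phi(x+iy)$, even in $x$ and in $y$, with the following properties.*

*(a) $\Phi$ is harmonic outside $\Sigma=\{x\in\mathbb R:|x|\le a\text{ or }|x|\ge b\}$. As $|z|\to\infty$, $\Phi(z)=|\mathrm{Im}\,z|-\log|z|+\Phi_\infty+o(1)$.*

*(b) For real $x$, $\Phi(x)\le0$, with equality if $|x|\le a$. Also $\Phi(x)\le\Phi_\infty-\log|x|$, with equality if $|x|\ge b$.*

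*(c) $\Phi(x+iy)$ is nonincreasing in $|x|$, and $\Phi(iy)/y\to r(s)$ as $y\downarrow0$.*

*(d) $\Phi(z)=\int_0^\infty\log|1-z^2/x^2|\,\tau(x)\,dx$. Here $\tau\ge0$ is bounded, is positive and decreasing near $0$, and tends to $1/\pi$ at infinity.*

**Lemma 5** (Spherical coupling). *Let $0<s<\infty$ and $\epsilon>0$. For all large even $n$, there is a continuous $F\ge0$ on $[-1,1]$ such that*
$$\int F\sigma=1,\qquad\int tF\sigma\ge r(s)-\epsilon,\qquad\gamma_2(F)\le e^{n(s+\epsilon)}.$$
*Here $F$ is viewed as a kernel on $S^{n-1}$ through the inner product.*

## IV. Private Sources Synthesis with Vanishing Correlation

### A. Problem Setup

A generator receives a discrete input $U$ and must output $(X^n,Y^n)$ with law exactly $P^n$. The privacy constraint is $\rho_m(X^n;Y^n|U)\le\beta_n$. This is the centralized exact synthesis problem of [4, Sec. IV], with a constraint that depends on $n$. The least input entropy is $G_n(\beta_n)$.

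Reading the same joint law from $(X^n,Y^n)$ to $U$ gives the centralized extraction problem of [4, Sec. V] under the strong privacy constraint. The results below therefore apply to both problems.

### B. Main Result

#### 1) Gaussian Sources

The following theorem is proved in Appendix C.

**Theorem 1.** *Let $P$ be bivariate Gaussian with correlation $\rho\in(0,1)$. If $\beta_n\to0$ and $\frac1n\log\frac1{\beta_n}\to s\in[0,\infty]$, where $\beta_n=0$ is allowed, then*
$$\lim_{n\to\infty}\frac1nG_n(\beta_n)=\frac12\log\frac{1+\rho}{1-\rho}+\frac\rho{1+\rho}\,r(s).$$

*Remark 1.* The fraction $r(s)$ of the price of exactness that must be paid does not depend on $\rho$. From (6), $r(s)\sim2\sqrt{s/\log(1/s)}$ as $s\downarrow0$, and $1-r(s)\sim\frac e\pi e^{-2s}$ as $s\to\infty$. Numerically, $r(s)=1/2$ at $s\approx0.275$.

#### 2) Finite Sources

Let $P$ have full support, and put $L=-\log P$. For pmfs $\mu,\nu$, define
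$$\ell_{\mu\nu}(x,y)=L(x,y)-\mathbb E_\nu L(x,\cdot)-\mathbb E_\mu L(\cdot,y)+\mathbb E_{\mu\times\nu}L,\qquad V(\mu,\nu)=\mathbb E_{\mu\times\nu}\ell_{\mu\nu}^2,$$
and set
$$V_*=\min\big\{\mathbb E\,V(P_{X|W},P_{Y|W}):X\to W\to Y,\ I(XY;W)=C_W\big\}.$$
The following theorem is proved in Appendix D.

**Theorem 2.** *Let $P$ be a finite source with full support, with $X$ and $Y$ dependent. Then $V_*>0$. As $s\downarrow0$, both the lower and the upper limit in $n$ of $\frac1nG_n(e^{-ns})$ are*
$$C_W+(2+o(1))\sqrt{\frac{V_*\,s}{\log(1/s)}}.$$
*Moreover, $\liminf_n\frac1nG_n(\beta_n)\ge C_W$ whenever $\beta_n\to0$.*

The two theorems and monotonicity in $\beta$ give a sharp threshold.

**Corollary 1.** *For the sources of Theorems 1 and 2, and for any $\beta_n\to0$, we have $\frac1nG_n(\beta_n)\to C_W$ if and only if $\frac1n\log\frac1{\beta_n}\to0$.*

## V. Concluding Remarks

For the sources considered here, reproducing the source law exactly does not by itself raise the rate above Wyner's. The extra rate appears when the residual correlation must be exponentially small. For Gaussian sources, its exponent parametrizes a continuous family of rates joining Wyner's and the exact common information.

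For finite sources we have determined only the beginning of this family. Its value at a general exponent remains open, as does the treatment of pmfs with zero entries.

## Appendix A: Proof of Lemma 4

Choose $k$ with $s_k=s$. Put
$$b=2\mathbf K/\pi,\quad a=kb,\quad c^2=b^2(1-\mathbf E/\mathbf K),\quad R(z)=(z^2-a^2)(z^2-b^2).$$
The standard elliptic integrals are
$$\int_0^a\frac{(1,t^2)}{\sqrt{|R|}}\,dt=\Big(\frac{\mathbf K}b,\ b(\mathbf K-\mathbf E)\Big),\qquad\int_a^b\frac{(1,t^2)}{\sqrt{|R|}}\,dt=\Big(\frac{\mathbf K'}b,\ b\mathbf E'\Big).$$
Together with Legendre's relation, they give
$$\int_0^a\frac{c^2-t^2}{\sqrt{|R|}}\,dt=0,\qquad\int_a^b\frac{t^2-c^2}{\sqrt{|R|}}\,dt=1.\tag{7}$$
In particular, $0<c<a$.

On the upper half-plane take the branch $\sqrt R\sim z^2$, and define
$$S(z)=-i\int_0^z\frac{\zeta^2-c^2}{\sqrt{R(\zeta)}}\,d\zeta,\qquad\Phi(z)=\mathrm{Re}\int_0^z\frac{S(\zeta)}\zeta\,d\zeta.$$
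The function $S$ is real on the imaginary axis, so $\Phi$ is even in $x$. Extend $\Phi$ evenly in $y$. By (7), the boundary values of $S$ are
$$S(x)=\begin{cases}-i\int_0^x(c^2-t^2)|R|^{-1/2}dt,&0\le x\le a,\\ -\int_a^x(t^2-c^2)|R|^{-1/2}dt,&a\le x\le b,\\ -1-i\int_b^x(t^2-c^2)|R|^{-1/2}dt,&x\ge b.\end{cases}$$

*Part (b).* The function $x\Phi'(x)=\mathrm{Re}\,S(x)$ equals $0$ on $[0,a]$, lies in $[-1,0]$ on $[a,b]$, and equals $-1$ beyond $b$. This gives (b) with the constant
$$\Phi(b)+\log b=\int_a^b\frac{(t^2-c^2)\log t}{\sqrt{|R|}}\,dt,$$
where we integrated by parts.

To evaluate it, put $l(t)=\log(t/\sqrt{ab})$. The substitution $t\mapsto ab/t$ preserves $dt/\sqrt{|R|}$ on $[a,b]$ and changes the sign of $l$. Thus $\int_a^bl/\sqrt{|R|}=0$. Since $(\sqrt{|R|}/t)'=(a^2b^2t^{-2}-t^2)/\sqrt{|R|}$, the same substitution and an integration by parts give
$$\int_a^b\frac{t^2l}{\sqrt{|R|}}=\frac12\int_a^b\frac{\sqrt{|R|}}{t^2}=\frac12\int_a^b\frac{a^2+b^2-2t^2}{\sqrt{|R|}}=\frac b2\big[(1+k^2)\mathbf K'-2\mathbf E'\big].$$
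Adding $\log\sqrt{ab}$ gives $2s_k-1+\log2=\Phi_\infty$.

*Part (a).* Since $S$ is real on $(a,b)$, the reflection principle makes $\Phi$ harmonic across the two gaps of $\Sigma$. At infinity, $S(z)=-iz+S_0+O(1/z)$. The values on the imaginary axis show that $S_0$ is real, and those on $(b,\infty)$ show that $S_0=-1$. Integration gives the expansion, and (b) identifies its constant.

*Part (c).* The function $\partial_x\Phi=\mathrm{Re}(S(z)/z)$ is bounded and harmonic in the first quadrant, with nonpositive boundary values. Hence it is nonpositive. Also $S(iy)/y\to c^2/(ab)=r_k$.

*Part (d).* The measure $\frac1{2\pi}\nabla^2\Phi$ is carried by the real axis, with even density $\tau(x)=-\mathrm{Im}\,S(x)/(\pi x)$. By (7) and the boundary values, $\tau$ is nonnegative and bounded, and tends to $1/\pi$. For $0<x<c$, $\pi\tau(x)$ is the average over $[0,x]$ of
$$\sqrt{\frac{c^2-t^2}{a^2-t^2}}\sqrt{\frac{c^2-t^2}{b^2-t^2}},$$
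which is positive and decreasing.

The integral in (d) minus $\Phi$ is harmonic on $\mathbb C$ and bounded above by $C(1+|z|)$, so it is affine. It is also even and vanishes at $0$. Hence it is zero. ∎

## Appendix B: Proof of Lemma 5

Write $n=2N+2$ and $\hat\omega(z)=\int e^{-iNzt}\omega(t)\,dt$.

*Step 1: Removing the mass near the origin.* By Lemma 4(c), we can choose $0<\lambda<\epsilon$ with $\Phi(i\lambda)/\lambda>r(s)-\epsilon$. Put
$$\Phi_\delta(z)=\int_0^\delta\log|1-z^2/x^2|\,\tau(x)\,dx,\quad\Psi=\Phi-\Phi_\delta,\quad\Lambda(y)=\Psi(iy),\quad\theta=\int_0^\delta\tau.$$
Fix $\delta>0$ so small that $\tau$ decreases on $[0,\delta]$, $\sqrt2\delta\le a$, and $\Lambda(\lambda)/\lambda>r(s)-\epsilon$.

Up to a constant, $\Phi_\delta$ is a positive mixture of the functions $\int_{-d}^d\log|z-t|\,dt$ with $0<d\le\delta$. Their $x$-derivatives are $\frac12\log\frac{(x+d)^2+y^2}{(x-d)^2+y^2}$. With Lemma 4(c), this shows that $\Psi(x+iy)$ is strictly decreasing in $|x|$, and that $\Lambda''(y)=-\partial_x^2\Psi(iy)>0$ for $y\ne0$. Also $\Lambda''(0)=2\int_\delta^\infty\tau/x^2>0$. Since $\Lambda(y)/y\to1$, the derivative $\Lambda'$ increases from $0$ to $1$ on $[0,\infty)$.

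On the real line $\Psi\le\Phi$. Indeed, $\Phi_\delta(x)\ge0$ for $|x|\ge\sqrt2\delta$, and $\Psi(x)\le0=\Phi(x)$ for smaller $|x|$. Lemma 4 therefore gives
$$|x|e^{\Psi(x)}\le e^{\Phi_\infty}\quad(x\in\mathbb R),\qquad\Psi(z)\le|\mathrm{Im}\,z|-(1+2\theta)\log|z|+C\quad(|z|\ge1).\tag{8}$$

*Step 2: An entire function.* Let $M(x)=N\int_\delta^x\tau$, and let $x_j$ be the least solution of $M(x_j)=j$. Set
$$p(z)=\prod_{j\ge1}(1-z^2/x_j^2).$$
Off the real rays $|x|\ge\delta$, integration by parts gives
$$\log p(z)=N\int_\delta^\infty\log(1-z^2/x^2)\,\tau\,dx+\int_\delta^\infty\{M(x)\}\,\partial_x\log(1-z^2/x^2)\,dx,\tag{9}$$
where braces denote the fractional part. The last term is analytic and locally bounded, uniformly in $N$.

Its real part is at most the total variation of $x\mapsto\log|1-z^2/x^2|$ on $[\delta,\infty)$. The function $|1-z^2/x^2|$ is convex in $x^{-2}$, and lies between $(\mathrm{Im}\,z/|z|)^2$ and $1+|z|^2/\delta^2$. For $|\mathrm{Im}\,z|\ge1/N$, it follows that
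$$|p(z)|\le\big(N(2+|z|)\big)^Ce^{N\Psi(z)}.\tag{10}$$
This bound extends to all $z$, because $|p(x+iy)|$ increases with $|y|$ and $|\partial_y\Psi|\le\pi\sup\tau$.

By (8), (10), and the Paley–Wiener theorem, for large $N$ we have $p=\hat\omega$ for a real even $\omega\in C^{N+2}(\mathbb R)$ supported in $[-1,1]$. Moreover $\int\omega=1$, and for every real $y$,
$$\omega(t)=\frac N{2\pi}\int p(x+iy)\,e^{iN(x+iy)t}\,dx.\tag{11}$$

*Step 3: Positivity.* Taking $y=1/(1-t)$ in (11) and using (8) and (10) gives
$$|\omega(t)|\le\big(C(1-t)^{1+\theta}\big)^N\qquad(0\le t<1).$$
Hence there is $t_1<1$, independent of $N$, such that $|\omega(t)|\le(1-t)^N\le\sigma(t)$ on $[t_1,1]$ for large $N$.

For $0\le t\le t_1$, choose $y$ with $\Lambda'(y)=t$. These values of $y$ form a compact interval. By (9), near $x=0$ the integrand of (11), divided by its value at $0$, is
$$\exp\big(-\tfrac12N\Lambda''(y)x^2+O(N|x|^3)+O(|x|)\big).$$
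The rest of the integral is exponentially smaller, by the strict monotonicity of $\Psi$, (8), and (10). Therefore, uniformly on $[0,t_1]$,
$$\omega(t)=(1+o(1))\sqrt{\frac N{2\pi\Lambda''(y)}}\;p(iy)e^{-Nyt}>0.$$
Thus $\omega+\sigma\ge0$ on $[-1,1]$.

*Step 4: The factorization norm.* Expand the continuous function $\omega/\sigma$ as $\sum_j\alpha_jC_j^{(N)}/C_j^{(N)}(1)$. Each normalized polynomial has factorization norm $1$. By Property 1(4),
$$\alpha_j=\frac{(-1)^N}{2^{N-1}N!}\int_0^\pi\omega^{(N)}(\cos\phi)\sin\phi\,\cos((N+j)\phi)\,d\phi.$$
Two more integrations by parts bound this integral by $C(N+j)^{-2}\|\omega^{(N+2)}\|_\infty$. From (8), (10), and (11) with $y=0$,
$$\|\omega^{(N+2)}\|_\infty\le N^{N+3}\int|x|^{N+2}|p(x)|\,dx\le N^{N+C}e^{N\Phi_\infty}.$$
Since $N!\ge(N/e)^N$, we obtain $\gamma_2(\omega/\sigma)\le\sum_j|\alpha_j|\le N^Ce^{2Ns}$.

*Step 5: Tilting.* Set
$$Z(\lambda)=\int(\omega+\sigma)e^{N\lambda t}\,dt,\qquad F(t)=\frac{(1+\omega/\sigma)\,e^{N\lambda t}}{Z(\lambda)}.$$
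Then $Z(0)=2$ and $Z(\lambda)\ge p(i\lambda)\ge1$. Since $\gamma_2(e^{N\lambda t})\le e^{N\lambda}$, we have $\gamma_2(F)\le e^{n(s+\epsilon)}$ for large $n$. Finally, convexity of $\log Z$ and (9) give
$$\int tF\sigma=\frac{(\log Z)'(\lambda)}N\ge\frac{\log p(i\lambda)-\log2}{N\lambda}\longrightarrow\frac{\Lambda(\lambda)}\lambda>r(s)-\epsilon.\qquad∎$$

## Appendix C: Proof of Theorem 1

By monotonicity of $G_n$ and continuity of $r$, it suffices to consider $n=2N+2$.

### A. Achievability

First take $\beta_n=e^{-ns}$ with $0<s<\infty$, and fix $t_0>r(s)$. We check the hypothesis of Lemma 2 for
$$\mu=\nu=\gamma,\qquad T(x,y)=-\frac{x\cdot y}{|x||y|},\qquad\xi=0,\qquad\mathcal I=[-1,1].$$
Let $\omega$ satisfy (5), and define $\hat\omega$ as in Appendix B. Property 1(4) and Stirling's formula give, for real $x$,
$$|\hat\omega(x)|\le1,\qquad|x^N\hat\omega(x)|\le C\sqrt N\,e^{N\Phi_\infty}.$$
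The entire function $z^N\hat\omega(z)$ has exponential type at most $N$. By the Phragmén–Lindelöf principle, its modulus is at most $C\sqrt Ne^{N(\Phi_\infty+|\mathrm{Im}\,z|)}$.

It follows from Lemma 4 that $\log|\hat\omega|-N\Phi-\log(C\sqrt N)$ is subharmonic off $\Sigma$, is nonpositive on $\Sigma$, and has nonpositive upper limit at infinity. The maximum principle gives $|\hat\omega|\le C\sqrt Ne^{N\Phi}$ on $\mathbb C$.

Choose $\lambda>0$ with $\Phi(i\lambda)<\lambda t_0$. Fourier inversion and Lemma 4(a),(c) give, almost everywhere,
$$|\omega(t)|e^{N\lambda t}\le CN^{3/2}\int e^{N\Phi(x+i\lambda)}dx\le CN^{3/2}e^{N\Phi(i\lambda)}.$$
Thus $\int_{t>t_0}|\omega|$ is exponentially small, uniformly in $\omega$. Lemma 2 supplies a kernel $q$ that vanishes on $\{T>t_0\}$ and has mean exponentially close to $1$.

Let $W\sim\mathcal N(0,\frac\rho{1-\rho}I_n)$. Adding two independent standard Gaussian vectors to $W$ produces the law $P^n$. By (2),
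$$\log\frac{\gamma(x)\gamma(y)}{P^n(w+x,w+y)}=nC_W+e(w,x)+e(w,y)-\kappa\,x\cdot y,\tag{12}$$
where
$$e(w,x)=\frac{|w+x|^2}{2(1+\rho)}-\frac{|x|^2}2-\kappa\,w\cdot x-\frac\kappa2|w|^2.$$
Under $P_W\times\gamma$, this is a sum of $n$ i.i.d. centered terms with finite variance.

Fix $0<\epsilon<1$ and let $A_w=\{x:e(w,x)\le\epsilon n,\ |x|^2\le(1+\epsilon)n\}$. If $\gamma(A_W)\ge3/4$ and $|W|\le n/2$, define
$$f(W+x,W+y)=\gamma(x)\gamma(y)\,q(x,y)\,1\{x,y\in A_W\}.$$
Otherwise put $f=0$.

Since $q\le1$, we have $\mathbb Ef\le P^n$ and $\int f\le1$. Chebyshev's and Markov's inequalities give $\mathbb E\int f\ge1-O(1/n)$. Lemma 2 gives the correlation constraint. By (12), $f\le e^{nR}P^n$ with
$$R=C_W+2\epsilon+\kappa(1+\epsilon)t_0.$$
Apply Lemma 3, and let $\epsilon\downarrow0$ and $t_0\downarrow r(s)$.

General sequences with finite exponent, including $s=0$, follow by monotonicity and continuity. For $s=\infty$, use $q\equiv1$ and $t_0=1$. The components are then product laws.

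### B. Converse

If $s>0$, choose $0<s'<s$ and $\epsilon>0$ with $s'+\epsilon<s$ and $\epsilon<r(s')$. Take $F$ from Lemma 5 at $s'$. If $s=0$, take $F\equiv1$. In both cases, $\beta_n\gamma_2(F)\to0$ and $r_n:=\int tF\sigma\in[0,1]$.

Let $\Theta,\Theta'$ be points on the sphere of radius $\sqrt n$, with density $F(-\Theta\cdot\Theta'/n)$ relative to independent uniform points. By rotation invariance, both are uniform, and
$$\mathbb E[\Theta'|\Theta]=-r_n\Theta,\qquad\mathbb E[\Theta|\Theta']=-r_n\Theta'.\tag{13}$$

Consider a feasible $U$ with finite entropy, and fix $u$. Let $\mu^\circ,\nu^\circ$ be the centered versions of $\mu_u,\nu_u$. Write $D=D(\mu^\circ\|\gamma)$ and $D'=D(\nu^\circ\|\gamma)$. These are finite because $p_uQ_u\le P^n$. Let $v_u$ be the sum of the mean squared norms under $\mu^\circ$ and $\nu^\circ$.

Radial projection onto the sphere moves a standard Gaussian vector by at most $\sqrt2$ in $L^2$. By Property 1(2), there are separate channels that take $\Theta$ to $\Theta+\xi\sim\mu^\circ$ and $\Theta'$ to $\Theta'+\xi'\sim\nu^\circ$, with
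$$\mathbb E|\xi|^2\le2(\sqrt D+1)^2,\qquad\mathbb E|\xi'|^2\le2(\sqrt{D'}+1)^2.$$
Put $d=\mathbb E|\xi|^2+\mathbb E|\xi'|^2$. Since $2\kappa<1$,
$$\kappa d\le D+D'+C.\tag{14}$$
Restoring the means gives a coupling $\pi_u$ of $\mu_u,\nu_u$. Its density has factorization norm at most $\gamma_2(F)$.

Write $\mathrm{cov}$ for the expected inner product of the two centered vectors. By (13),
$$\mathrm{cov}_{\pi_u}=-r_n\big(n+\mathbb E\,\Theta\cdot\xi+\mathbb E\,\Theta'\cdot\xi'\big)+\mathbb E\,\xi\cdot\xi'=-\frac{r_n}2(v_u-d)+\mathbb E\,\xi\cdot\xi'\le-\frac{r_n}2v_u+d.$$
The privacy constraint gives $|\mathrm{cov}_{Q_u}|\le\beta_nv_u/2$. Since $\pi_u$ and $Q_u$ have the same marginals, (2) and (14) yield
$$\begin{aligned}\mathbb E_{\pi_u}\log\frac{\mu_u\nu_u}{P^n}&=D+D'-n\log2\pi-\frac{v_u}2+\mathbb E_{Q_u}[-\log P^n]+\kappa(\mathrm{cov}_{Q_u}-\mathrm{cov}_{\pi_u})\\&\ge\mathbb E_{Q_u}[-\log P^n]-n\log2\pi-\frac{v_u}2(1-\kappa r_n+\kappa\beta_n)-C.\end{aligned}$$

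We now average over $u$. We have $\mathbb E[-\log P^n]=n\log2\pi+n+nC_W$, and
$$(1-\beta_n)\sum_up_uv_u\le\sum_up_u(v_u-2\,\mathrm{cov}_{Q_u})\le\mathbb E|X^n-Y^n|^2=2n.$$
The average is therefore at least $n(C_W+\kappa r_n-o(1))$, uniformly in $U$. Lemma 1 gives the same lower bound for $H(U)$. This settles the case $s=0$. For $s>0$, let $\epsilon\downarrow0$ and $s'\uparrow s$. ∎

## Appendix D: Proof of Theorem 2

Put $\eta=\sqrt{s/\log(1/s)}$ and $\phi(\mu,\nu)=D(\mu\times\nu\|P)$. A variable $W$ with $X\to W\to Y$ corresponds to a law $\Pi$ on pairs $(\mu,\nu)$ with barycenter $\int\mu\times\nu\,d\Pi=P$, and $I(XY;W)=\int\phi\,d\Pi$. Both $\phi$ and $V$ are continuous on a compact set. Hence $V_*$ is attained, and by Carathéodory's theorem it is attained by a finite $W$.

The minimum of $\int\phi\,d\Pi$ is a convex function of the barycenter, so it has a supporting linear functional at the interior point $P$. Each component of an optimal $W$ minimizes $\phi$ minus this functional. In either argument, that objective is negative entropy plus a linear function, so its minimizers have full support. Thus $V_*=0$ would force $L$ to be a function of $x$ plus a function of $y$. This is excluded by dependence.

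### A. Achievability

Fix a finite $W$ attaining $V_*$. Draw $(W^n,X^n,Y^n)$ i.i.d., and condition on $W^n=w^n$ and on the types of $(W^n,X^n)$ and $(W^n,Y^n)$. Then $(X^n,Y^n)$ is uniform on a product $A\times B$ of conditional type classes. Except with probability $O(n^{-1/2})$, both types are within $n^{-1/4}$ of the true laws. We put $f=0$ on the exceptional event. All estimates below are uniform outside it.

Let $\mu_w,\nu_w$ be the conditional types, let $\ell_w=\ell_{\mu_w\nu_w}$, and put $T=\frac1n\sum_i\ell_{w_i}(x_i,y_i)$. On $A\times B$,
$$\log\frac1{|A||B|P^n(x,y)}=n\big(C_W+T(x,y)+o(1)\big).\tag{15}$$
Permutation symmetry gives the invariance of $T$ required in Lemma 2.

*Step 1: An operator bound.* For small complex $z$, we can write
$$e^{-iz\ell_w(x,y)}=e^{f_{w,z}(x)+g_{w,z}(y)}\big(1+k_{w,z}(x,y)\big),$$
analytically in $z$, where $k_{w,z}$ has zero row and column means under $\mu_w\times\nu_w$. This follows from the implicit function theorem. Indeed, one of the row and column equations is redundant, and with the normalization $\mathbb Eg=0$ their linearization $f+\mathbb Eg=0=g+\mathbb Ef$ has only the zero solution.

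Here $k_{w,z}=-iz\ell_w+O(|z|^2)$. Taking logarithms and expectations gives
$$\mathbb E(f_{w,z}+g_{w,z})=-\tfrac12V(\mu_w,\nu_w)z^2+O(|z|^3).$$
For small $z$, the kernel $1+k_{w,z}$ has operator norm $1$, and so do tensor products of such kernels. On $A\times B$, the sum $\sum_i(f_{w_i,z}(x_i)+g_{w_i,z}(y_i))$ is a constant, which we call $nU_0(z)$. The classes $A,B$ have probability at least $n^{-C}$ under $\prod_i\mu_{w_i}$ and $\prod_i\nu_{w_i}$. Hence, for the uniform laws on $A$ and $B$,
$$\|e^{-inzT}\|_{\rm op}\le n^C|e^{nU_0(z)}|.\tag{16}$$

Let $n\xi$ be a sum of $m=\lceil ns^{2/3}\rceil$ independent uniform variables on $[-1,1]$, and put $U_1=U_0+\frac mn\log\frac{\sin z}z$. Fix $0<\epsilon<\min\{1,V_*/8\}$. There is $z_0>0$ such that, for small $s$ and large $n$, (16) holds on $|z|\le z_0$ and
$$|U_1(z)+V_*z^2/2|\le\epsilon|z|^2\qquad(|z|\le z_0).$$

*Step 2: Concentration.* Let $\omega$ satisfy (5) with $\beta=e^{-ns}$, and now write $\hat\omega(z)=\int e^{-inzt}\omega(t)\,dt$. Put $V_1=V_*+2\epsilon$. The function
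$$h=\tfrac1n\log|\hat\omega|-\mathrm{Re}\,U_1$$
is subharmonic on $|z|\le z_0$. It is at most $s+o(1)$ there, and at most $V_1x^2/2$ at real points.

Let $a=2\eta/\sqrt{V_*}$. With the branch $\sqrt{z^2-a^2}\sim z$, define
$$\Omega(z)=\frac{V_1}2\,\mathrm{Re}\Big[a^2\log\frac{z+\sqrt{z^2-a^2}}a-z\sqrt{z^2-a^2}\Big].$$
This function is harmonic off $[-a,a]$ and vanishes on that interval. On $|z|=z_0$, for small $s$,
$$\Omega+\tfrac12V_1\mathrm{Re}\,z^2=\tfrac12V_1a^2\big(\log(1/a)+O(1)\big)>s.$$
The maximum principle gives $h\le\Omega+\frac12V_1\mathrm{Re}\,z^2$ for large $n$. Therefore
$$\tfrac1n\log|\hat\omega(z)|\le\Omega(z)+2\epsilon|z|^2\qquad(|z|\le z_0).\tag{17}$$

The bracket defining $\Omega$ has derivative $-2\sqrt{z^2-a^2}$. Thus $\Omega(x)\le-\frac12V_1(|x|-a)_+^2$ on the real line, and $\partial_y\Omega\le V_1\sqrt{a^2+y^2}$ for $y>0$. On the line $\mathrm{Im}\,z=\lambda:=\sqrt\epsilon\,a$, the right side of (17) is consequently at most $\lambda a(V_*+C_0\sqrt\epsilon)$, where $C_0$ depends only on $P$.

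On the part of this line with $|z|>z_0$, we use $\|e^{-inzT}\|_{\rm op}\le\|e^{n\lambda T}\|_{\rm op}\le n^Ce^{ns}$, which follows from (16). This gives $|\hat\omega(z)|\le n^Ce^{2ns}|\sin z/z|^m$. Here $|\sin z/z|$ is $O(1/|z|)$ and is bounded away from $1$, uniformly for small $s$. Since $s^{2/3}\gg s$, the integral over this part is exponentially small.

Fourier inversion now shows that $\int_{t>t_0}|\omega|$ is exponentially small for $t_0=a(V_*+2C_0\sqrt\epsilon)$.

*Step 3: The code.* Take $q$ from Lemma 2, and put $f=q1_{A\times B}/(|A||B|)$. By (15) and Lemma 3,
$$\limsup_n\tfrac1nG_n(e^{-ns})\le C_W+t_0+s^{2/3}.$$
Since $s^{2/3}=o(\eta)$ and $aV_*=2\eta\sqrt{V_*}$, letting $s\downarrow0$ and then $\epsilon\downarrow0$ proves the upper bound.

### B. Converse

Fix $\epsilon>0$. Constants below may depend on $\epsilon$ and $P$, but not on $s$, $n$, or the code. Consider a feasible $U$ with finite entropy, and fix $u$. Let $\mu_i,\nu_i$ be the coordinate marginals of $\mu_u,\nu_u$, and let $\Pi_u$ be the empirical law of the pairs $(\mu_i,\nu_i)$. Put
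$$v=\int V\,d\Pi_u,\qquad\alpha=\frac\eta{\sqrt{v+\epsilon}},\qquad nd=D\Big(\mu_u\Big\|\prod_i\mu_i\Big)+D\Big(\nu_u\Big\|\prod_i\nu_i\Big).$$
For small $s$, the function $F_0=\prod_i(1+2\alpha\ell_{\mu_i\nu_i})$ is the density of a coupling of $\prod_i\mu_i$ and $\prod_i\nu_i$. By Property 1(1), its maximal correlation is at most $C\eta$.

*Step 1: Compressing the coupling.* We truncate the square root of $F_0$, as in Schumacher compression [17]. Write $\sqrt{1+2\alpha\ell_{\mu_i\nu_i}}=c_i+\varphi_i$, where $c_i$ is the mean under $\mu_i\times\nu_i$. Then $\varphi_i=\alpha\ell_{\mu_i\nu_i}+O(\alpha^2)$ and $c_i^2+\mathbb E\varphi_i^2=1$. The terms of
$$\sqrt{F_0}=\sum_{I\subseteq[n]}\prod_{i\in I}\varphi_i\prod_{i\notin I}c_i$$
are orthogonal. Their squared norms form the law of a random set $I$ with independent memberships. For small $s$, its expected size is $n\alpha^2(v+O(\alpha))\le(1-2c)n\eta^2$, with a constant $c>0$.

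Let $\psi$ be the sum of the terms with $|I|\le j_0:=(1-c)n\eta^2$. Chebyshev's inequality gives $\|\psi-\sqrt{F_0}\|_2\to0$, and hence $\|\psi^2-F_0\|_1\to0$, uniformly in $u$. Since $\gamma_2(\varphi_i)\le C\eta$,
$$\gamma_2(\psi)\le\sum_{j\le j_0}\binom nj(C\eta)^j\le\eta^{-j_0}(1+C\eta^2)^n.$$
Thus $\gamma_2(\psi^2)\le e^{(1-c/2)ns}$ for small $s$.

We correct the marginals by the rounding of [18]. Start from $(1-1/n)\psi^2$. Scale each row whose mean exceeds $1$ down to mean $1$, and then do the same for the columns. The remaining row and column deficits $e_1(x),e_2(y)\in[0,1]$ have a common mean $\delta$, with $1/n\le\delta=o(1)$. Adding $e_1(x)e_2(y)/\delta$ gives a coupling density $F$ with
$$\|F-F_0\|_1\to0,\qquad\gamma_2(F)\le\Gamma:=e^{(1-c/2)ns}+n.$$

*Step 2: Moving to the true marginals.* By Property 1(3), there are separate channels $\tilde X^n\to X^n$ and $\tilde Y^n\to Y^n$ that take the product marginals to $\mu_u$ and $\nu_u$. Each changes at most $n\sqrt d$ coordinates on average. Applied to $F$, they give a coupling $\pi_u$ whose density has factorization norm at most $\Gamma$. We have
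$$\mathbb E_{\pi_u}\log\frac{\mu_u\nu_u}{P^n}=nd+n\int\phi\,d\Pi_u+\sum_{i,x,y}L(x,y)\,\mathrm{cov}\big(1\{X_i=x\},1\{Y_i=y\}\big).$$

Replacing $F$ by $F_0$ changes the last sum by $o(n)$. Under $F_0$, the same sum with $\tilde X_i,\tilde Y_i$ in place of $X_i,Y_i$ equals $2\alpha nv$. The maximal correlation between $(\tilde X^n,X^n)$ and $(\tilde Y^n,Y^n)$ is at most $C\eta$. Hence these two sums differ by at most
$$C\eta\sum_i\Big(\sqrt{\mathbb P(X_i\ne\tilde X_i)}+\sqrt{\mathbb P(Y_i\ne\tilde Y_i)}\Big)\le C\eta nd^{1/4}.$$
Put $g(v)=v/\sqrt{v+\epsilon}$. Since $d-C\eta d^{1/4}\ge-C'\eta^{4/3}$, we obtain
$$\frac1n\mathbb E_{\pi_u}\log\frac{\mu_u\nu_u}{P^n}\ge\int\phi\,d\Pi_u+2\eta\,g\Big(\int V\,d\Pi_u\Big)-C'\eta^{4/3}-o(1).\tag{18}$$

*Step 3: Averaging.* By the privacy constraint, each entry of the barycenter of $\Pi_u$ is within $e^{-ns}$ of the corresponding entry of the expected joint type given $U=u$. By the law of large numbers, the barycenter of $\Pi_U$ tends to $P$ in mean, uniformly over codes. Since $e^{-ns}\Gamma\to0$, Lemma 1, (18), and compactness give
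$$\liminf_n\frac1nG_n(e^{-ns})\ge\min_\Pi\Big\{\int\phi\,d\Pi+2\eta\,g\Big(\int V\,d\Pi\Big)\Big\}-C'\eta^{4/3},$$
where $\Pi$ ranges over laws with barycenter $P$.

As $\eta\to0$, every limit point of minimizers attains $C_W$, and so has $\int V\,d\Pi\ge V_*$. Since $g$ is continuous and increasing, the right side is at least $C_W+2\eta(g(V_*)-o(1))$. Letting $\epsilon\downarrow0$ proves the lower bound.

Finally, for any $\beta_n\to0$, apply Lemma 1 with $\pi_u=\mu_u\times\nu_u$ and $\Gamma=1$. The same averaging argument gives $\liminf_n\frac1nG_n(\beta_n)\ge C_W$. ∎

## References

[1] P. Gács and J. Körner, "Common information is far less than mutual information," *Probl. Control Inf. Theory*, vol. 2, 1973.

[2] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[3] G. R. Kumar, C. T. Li, and A. El Gamal, "Exact common information," in *Proc. IEEE ISIT*, 2014.

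[4] L. Yu, H. Li, and C. W. Chen, "Generalized common informations: Measuring commonness by the conditional maximal correlation," arXiv:1610.09289, 2016.

[5] L. Yu and V. Y. F. Tan, "On exact and ∞-Rényi common informations," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[6] L. Yu, "Exact common information and exact channel synthesis for correlated Gaussian sources," arXiv:2608.26012, 2026.

[7] L. Yu, "Exact common information and exact channel synthesis for correlated discrete sources," arXiv:2609.24120, 2026.

[8] C. T. Li and A. El Gamal, "Distributed simulation of continuous random variables," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[9] N. Linial and A. Shraibman, "Lower bounds in communication complexity based on factorization norms," *Random Struct. Algorithms*, vol. 34, 2009.

[10] OpenAI, "Ten advances in mathematics and theoretical computer science," 2026, part on high-dimensional sphere packing.

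[11] W. Bergweiler and A. Eremenko, "Distribution of zeros of polynomials with positive coefficients," *Ann. Acad. Sci. Fenn. Math.*, vol. 40, 2015.

[12] A. Salmon, "The rate of the Delsarte bound for binary codes and spheres," arXiv:2610.21263, 2026.

[13] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, 1975.

[14] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[15] K. Marton, "Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration," *Ann. Probab.*, vol. 24, 1996.

[16] G. E. Andrews, R. Askey, and R. Roy, *Special Functions*. Cambridge Univ. Press, 1999.

[17] B. Schumacher, "Quantum coding," *Phys. Rev. A*, vol. 51, 1995.

[18] J. Altschuler, J. Weed, and P. Rigollet, "Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration," in *Proc. NeurIPS*, 2017.
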